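# A sharp dimension threshold for testing marginal linear effects in quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The quantile marginal effect test of Wang, McKeague and Qian selects the predictor with the smallest check loss and calibrates its $t$-statistic by an adaptive bootstrap. Its theory assumes a fixed number $p$ of predictors. We determine how fast $p$ may grow with the sample size $n$ at a single quantile level. We assume bounded predictors whose correlations stay away from $-1$, and a bounded Lipschitz conditional density that is bounded below at the quantile. The kernel bandwidth has order between $n^{-1/3}$ and $n^{-1/5}$, and the pre-test threshold is at least a large multiple of $\sqrt{\log(np)}$. If $\log p=o(n^{1/5})$, the size of the test converges to the nominal level, uniformly over this class. If $\log p/n^{1/5}\to\infty$, the class contains heteroscedastic null models with nearly collinear predictors under which the test rejects with probability tending to 1. The Gaussian representation of the statistic has the same threshold, in contrast with the threshold $n^{1/3}$ for maxima of bounded sums.

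*Keywords*: Bootstrap calibration; Gaussian approximation; High dimension; Marginal regression; Post-selection inference; Quantile regression

## 1. Introduction

Let $Y$ be a real response and $\mathbf X=(X_1,\ldots,X_p)^{\rm T}$ a vector of predictors, and suppose that we wish to test whether the $\tau$th conditional quantile of $Y$ depends on $\mathbf X$. Building on McKeague and Qian (2015), Wang *et al.* (2018) proposed the quantile marginal effect test (QMET). It fits $p$ marginal quantile regressions, keeps the one with the smallest loss and refers the $t$-statistic of its slope to a modified bootstrap distribution. They proved validity for fixed $p$, reported good numerical performance for $p>n$ and left the theory for diverging $p$ open. We show that, under uniform regularity conditions, the test is valid when $\log p=o(n^{1/5})$ and can fail completely when $\log p/n^{1/5}\to\infty$.

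High dimensional marginal tests are usually based on a maximum; see Tang *et al.* (2022) for quantile scores and Hill (2026) for mean regression. The theory of Gaussian approximation for maxima, begun by Chernozhukov *et al.* (2013), is now sharp. For bounded summands with arbitrary correlations, the approximation holds over rectangles when $\log p=o(n^{1/3})$ (Chernozhukov *et al.*, 2026; He and Cheng, 2026); see also Lopes and Masini (2026). One might expect the same range for the QMET. Under heteroscedasticity, however, the predictor with the smallest loss need not have the largest $t$-statistic. The statistic then jumps when the selected index changes, and our example shows that these jumps lower the exponent.

Gaussian approximation of the selected index has been studied by Imaizumi and Otsu (2021) and Belloni *et al.* (2024). For sums with equal variances, the latter authors approximate the probability that the maximizer lies in a given set. Their bound is inversely proportional to the gap between 1 and the largest correlation across the set and its complement. Our positive results require no such gap and no eigenvalue condition on the design, and they concern the full Studentized procedure.

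There are two main difficulties. First, the usual uniform bound on the remainder in the quadratic expansion of the check loss is of order 1 at the threshold, whereas we need accuracy $o(1/\log p)$. We therefore approximate the loss process itself. To do this we compare expected maxima by adapting the implicit entropy correction of He and Cheng (2026). Second, we must show that small errors in the loss do not change the distribution of the selected $t$-statistic. Ota (2026) obtained sharp bounds on the diameter of the set of near maximizers of a Gaussian process, but in our argument a diameter bound alone gives only $\log p=o(n^{1/7})$. We reach the correct exponent by proving that the Gaussian maximizer is stable in total variation under changes of curvature.

Section 2 describes the test and states the positive results. Section 3 gives the matching example, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

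## 2. The test in growing dimension

### 2.1. Marginal quantile regression

Fix $\tau\in(0,1)$ and let $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, be independent copies of $(Y,\mathbf X)$, with empirical measure $\mathbb P_n$. Write
$$\psi(u)=\tau-I(u<0),\qquad \rho(u)=u\psi(u),\qquad \nu=\{\tau(1-\tau)\}^{1/2},\qquad L=\log(np),$$
and $\tilde{\mathbf X}_k=(1,X_k)^{\rm T}$. Let $(\hat\alpha_k,\hat\theta_k)$ minimize $\mathbb P_n\rho(Y-\alpha-\theta X_k)$, and let $\hat k$ be the index with the smallest minimum. Ties may be broken by any measurable rule.

With $\hat\epsilon_k=Y-\hat\alpha_k-\hat\theta_kX_k$, a kernel $\mathcal K$ and a bandwidth $h$, put
$$\hat{\mathbf J}_k=h^{-1}\mathbb P_n\{\mathcal K(\hat\epsilon_k/h)\tilde{\mathbf X}_k\tilde{\mathbf X}_k^{\rm T}\}.$$
Let $\hat\sigma_k^2$ be the lower right element of $\hat{\mathbf J}_k^{-1}\mathbb P_n\{\psi(\hat\epsilon_k)^2\tilde{\mathbf X}_k\tilde{\mathbf X}_k^{\rm T}\}\hat{\mathbf J}_k^{-1}$. The QMET statistic is
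$$T_n=n^{1/2}\hat\theta_{\hat k}/\hat\sigma_{\hat k}.$$

### 2.2. Null model

Fix $B>1$. The dimension $p=p_n$ and the law of $(Y,\mathbf X)$ may change with $n$.

*Assumption 1.* The $\tau$th conditional quantile of $Y$ given $\mathbf X$ is a constant $\alpha_0$.

*Assumption 2.* For all $j$ and $k$, $EX_k=0$, $EX_k^2=1$, $|X_k|\le B$ and $E(X_jX_k)\ge-1+1/B$.

*Assumption 3.* The conditional density $f(\cdot\mid\mathbf X)$ of $Y-\alpha_0$ is bounded by $B$ and is $B$-Lipschitz, and $f_0=f(0\mid\mathbf X)\ge1/B$.

*Assumption 4.* The kernel is a Lipschitz probability density with $\mathcal K(y)+|\mathcal K'(y)|\le B(1+|y|)^{-3}$ almost everywhere, and $n^{-1/3}/B\le h\le Bn^{-1/5}$.

Let $\mathcal P_p(B)$ be the class of laws satisfying assumptions 1–3. It allows heteroscedasticity, singular designs and correlations up to $+1$. The lower bound on the correlations serves only to control the sign of $T_n$. Assumption 4 includes the rate $n^{-1/3}$ of Hall and Sheather (1988), which Wang *et al.* (2018) used.

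### 2.3. Limiting behaviour under the null model

Put $\mathbf J_k=E(f_0\tilde{\mathbf X}_k\tilde{\mathbf X}_k^{\rm T})$, and let $\sigma_k^2$ be the lower right element of $\nu^2\mathbf J_k^{-2}$. Let $\mathbf M_1,\ldots,\mathbf M_p$ be centred and jointly Gaussian with $E(\mathbf M_j\mathbf M_k^{\rm T})=\nu^2E(\tilde{\mathbf X}_j\tilde{\mathbf X}_k^{\rm T})$. For fixed $p$, the null limit in theorem 1 of Wang *et al.* (2018) is
$$T^\circ=(0,1)\mathbf J_K^{-1}\mathbf M_K/\sigma_K,\qquad K=\arg\max_k\mathbf M_k^{\rm T}\mathbf J_k^{-1}\mathbf M_k. \tag{1}$$

**Theorem 1.** Suppose that assumption 4 holds and $\log p=o(n^{1/5})$. Then, uniformly over $\mathcal P_p(B)$,
$$\sup_x|P(T_n\le x)-P(T^\circ\le x)|\to0.$$

### 2.4. Adaptive bootstrap

Let $\mathbb P_n^*$ be the empirical measure of a non-parametric bootstrap sample, and put
$$\mathbf M_k^*=n^{1/2}(\mathbb P_n^*-\mathbb P_n)\{\psi(\hat\epsilon_{\hat k})\tilde{\mathbf X}_k\}.$$
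Define $\mathbb V_n^*$ by expression (1) with $(\mathbf M_k^*,\hat{\mathbf J}_k,\hat\sigma_k)$ in place of $(\mathbf M_k,\mathbf J_k,\sigma_k)$. Let $\hat k^*$ and $\hat\theta^*$ be the index and slope selected by refitting on the bootstrap sample, and let $T_n^*=n^{1/2}\hat\theta^*/\hat\sigma_{\hat k^*}$. For a pre-test threshold $\lambda_n$, the adaptive bootstrap statistic of Wang *et al.* (2018) is
$$R_n^*=\begin{cases}\mathbb V_n^*&\text{if }\max(|T_n|,|T_n^*|)\le\lambda_n,\\ n^{1/2}(\hat\theta^*-\hat\theta_{\hat k})/\hat\sigma_{\hat k^*}&\text{otherwise.}\end{cases}$$
Write $P^*$ for probability given the data. The level $\gamma$ test rejects when $T_n$ lies outside the interval between the $\gamma/2$ and $1-\gamma/2$ quantiles of $R_n^*$ under $P^*$.

Under the null hypothesis $|T_n|$ can be of order $\sqrt{\log p}$, so the threshold should grow with the dimension.

*Assumption 5.* The threshold satisfies $\lambda_n\ge C_0L^{1/2}$, where $C_0=C_0(\tau,B)$ is the constant in lemma 1.

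**Theorem 2.** Suppose that assumptions 4 and 5 hold and $\log p=o(n^{1/5})$. Then, uniformly over $\mathcal P_p(B)$,
$$\sup_x|P^*(R_n^*\le x)-P(T_n\le x)|\to0$$
in probability, and for each $\gamma\in(0,1)$ the rejection probability of the level $\gamma$ test tends to $\gamma$.

The exponent comes from two scales. Replacing the loss process by a Gaussian process costs $O(L^{3/2}n^{-1/2})$ in expected maxima, and the distribution of the selected $t$-statistic tolerates errors of size $o(1/L)$. The first is smaller than the second when $L^5=o(n)$.

## 3. Failure beyond the threshold

### 3.1. The lower bound

**Theorem 3.** There is a constant $B_0(\tau)$ with the following property. Suppose that $B\ge B_0(\tau)$, that assumptions 4 and 5 hold and that $\log p/n^{1/5}\to\infty$, however slowly.

(a) There is a sequence of laws in $\mathcal P_p(B)$ under which, for every fixed $\gamma\in(0,1)$, the level $\gamma$ test rejects with probability tending to 1.

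(b) There is a sequence of laws in $\mathcal P_p(B)$ under which
$$\sup_x|P(|T_n|\le x)-P(|T^\circ|\le x)|\to1.$$

In both cases the predictors are bounded by $\sqrt2$ and are non-negatively correlated.

### 3.2. Construction

Put $\kappa=n^{1/10}$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $3\omega^2\kappa^2\le\log p$, and set
$$m=\omega^2\kappa^2,\qquad N_1=\lceil e^{\kappa^2}\rceil,\qquad N_2=\lceil e^{2m}\rceil,\qquad x_n=\nu\Phi^{-1}(1-1/N_1)\asymp\kappa.$$
Take the following independent variables:

- a group label $U$, with $P(U=3)=m/n$ and $P(U=1)=P(U=2)=(1-m/n)/2$;
- symmetric random signs $\xi_1,\ldots,\xi_{N_2}$;
- $Y_0\sim N\{-\Phi^{-1}(\tau),1\}$.

Let $Y=Y_0/2$ if $U=2$ and $Y=Y_0$ otherwise. For $\varphi\in(0,\pi/2)$, $j,j'\le N_1$ and $l\le N_2$, define
$$X_{\varphi,j,j',l}=\sqrt2\cos(\varphi)\,\xi_jI(U=1)+\sqrt2\sin(\varphi)\,\xi_{j'}I(U=2)+\xi_lI(U=3).$$
For such a predictor, $\mathbf J_k={\rm diag}\{Ef_0,q(\varphi)\}$ and $\sigma_k=\nu/q(\varphi)$, where
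$$q(\varphi)=\Phi'\{\Phi^{-1}(\tau)\}\{1+(1-m/n)\sin^2\varphi\}.$$
The function $\Lambda(\varphi)=(\cos\varphi+\sin\varphi)/q(\varphi)^{1/2}$ is maximized at $\varphi_0=\arctan\{1/(2-m/n)\}$, where its second derivative is negative and bounded away from 0. Given a constant $\beta>0$, let $\varphi_1$ be the smallest angle above $\varphi_0$ such that
$$x_n\{\Lambda(\varphi_0)-\Lambda(\varphi_1)\}=\beta m\{nq(\varphi_0)\}^{-1/2}. \tag{2}$$
Since $mn^{-1/2}=\omega^2\kappa^{-3}$, this angle exists for large $n$, and
$$\varphi_1-\varphi_0\asymp\omega\kappa^{-2}. \tag{3}$$

The design has two families. Family 0 consists of all $X_{\varphi_0,j,j',1}$, and family 1 of all $X_{\varphi_1,j,j',l}$. For large $n$ there are at most $e^{3m}\le p$ predictors in all, and we repeat one of them to reach exactly $p$. Assumptions 1–3 hold with a constant depending only on $\tau$.

The mechanism is as follows. Family 1 has a slightly worse angle for reducing the loss, but a better angle for the $t$-statistic, because $\varphi_0<\pi/4$. It can also match every sign pattern in the rare third group. In the sample this adds about $2\nu^2mn^{-1/2}$ to its score. In the bootstrap the gain is smaller by the factor $2/e$, the limiting mean absolute value of a centred resampling count. If the handicap (2) lies between these gains, the sample selects family 1 and the bootstrap selects family 0. The observed statistic then lies beyond almost all of its bootstrap distribution.

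## 4. Discussion

Theorems 1–3 locate the limit of the QMET, over the class $\mathcal P_p(B)$, at $\log p\asymp n^{1/5}$. In particular they justify the test for every polynomially growing dimension. The failure is not caused by density estimation, since the proof of theorem 3 also applies when $\mathbf J_k$ and $\sigma_k$ are known.

The example uses both heteroscedasticity and near collinearity, so smaller model classes may allow larger dimensions. Theorem 3 concerns the adaptive bootstrap and the Gaussian representation, and does not exclude other calibrations. We have not treated the boundary case $\log p\asymp n^{1/5}$, local alternatives or the joint test across quantiles.

## Appendix A

We argue along an arbitrary sequence of laws in $\mathcal P_p(B)$, which gives uniformity, and take $\alpha_0=0$. Constants $C,c>0$ depend only on $\tau$ and $B$ unless stated otherwise. Stochastic order symbols refer to the joint law of the data and the resampling. 'With high probability' means with probability tending to 1.

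Let $\mathcal H$ be the span of $1,X_1,\ldots,X_p$ in $L^2(P)$, with norm $\|\cdot\|$. Put $\mathcal V_k=\{a+bX_k:a,b\in\mathbb R\}$ and $\mathcal V=\bigcup_k\mathcal V_k$, and note that $\|a+bX_k\|^2=a^2+b^2$. For $z\sim N(0,\nu^2I)$ in $\mathcal H$, define
$$Z(v)=\langle z,v\rangle,\qquad Q(v)=E(f_0v^2),\qquad \ell=Z-Q/2,\qquad t(a+bX_k)=b/\sigma_k.$$
The function $t$ is well defined by assumption 2. Any maximizer of $\ell$ over $\mathcal V$ is a subgradient of the convex function $z\mapsto\max_{\mathcal V}\ell$. The maximizer $v^\circ$ is therefore almost surely unique, and we may take $T^\circ=t(v^\circ)$. This variable has no atoms, since it equals one of $p$ standard normal variables.

The sample analogues are
$$\ell_n(v)=\sum_i\int_0^{v(\mathbf x_i)/\sqrt n}\psi(y_i-s)\,ds,\qquad Q_n(u,v)=\frac1{nh}\sum_i\mathcal K\Big\{\frac{y_i-u(\mathbf x_i)/\sqrt n}h\Big\}v(\mathbf x_i)^2.$$
The concave function $\ell_n$ is the reduction in total loss. It is maximized on $\mathcal V_k$ by $\hat v_k=n^{1/2}(\hat\alpha_k+\hat\theta_kX_k)$, and on $\mathcal V$ by $\hat v_{\hat k}$. The form $Q_n(\hat v_k,\cdot)$ on $\mathcal V_k$ has matrix $\hat{\mathbf J}_k$.

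Uniform bounds over coefficients are proved by union bounds on grids of mesh $n^{-2}$. On the ranges used, $\ell_n$ and $Q_n$ are $O(n^{1/2})$-Lipschitz in the coefficients, so the discretization errors are negligible.

We use the Sudakov–Fernique inequality in the following form (Chatterjee, 2005). If $G$ and $G'$ are centred Gaussian vectors with ${\rm var}(G_j-G_k)\le{\rm var}(G'_j-G'_k)$ for all $j$ and $k$, then $E\max(G+\mu)\le E\max(G'+\mu)$ for every vector $\mu$. For random functions on a finite set, write
$$\Delta(A,A')=\sup_\mu|E\max(A+\mu)-E\max(A'+\mu)|,$$
where $\mu$ ranges over non-random functions.

### A.1. Proof of theorem 1

The proof uses five lemmas. Lemma 1 localizes the estimators and lemma 2 compares expected maxima. Lemmas 3 and 4 concern the Gaussian problem, and lemma 5 converts a comparison of expected maxima into a comparison of $t$-statistics.

**Lemma 1.** Suppose that assumptions 1–4 hold and $L^3=o(n)$. There are constants $C_0$ and $C_1$ such that, with $R=C_1L^{1/2}$, the following statements hold with high probability.

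(a) All $\hat v_k$, their bootstrap refits and all the vectors $\mathbf J_k^{-1}\mathbf M_k$ and $\hat{\mathbf J}_k^{-1}\mathbf M_k^*$ have norm at most $R$.

(b) $\max_k(\|\hat{\mathbf J}_k-\mathbf J_k\|+|\hat\sigma_k-\sigma_k|)\le C[h+\{L/(nh)\}^{1/2}]$.

(c) $\max(|T_n|,|T_n^*|)\le C_0L^{1/2}$.

*Proof.* Put $r_n=2BRn^{-1/2}=o(h)$. For $v\in\mathcal V$ with $\|v\|\le R$ we have $|v|/\sqrt n\le r_n$, and assumptions 1 and 3 give
$$E\ell_n(v)=-Q(v)/2+O(R^2r_n). \tag{4}$$
By Hoeffding's inequality, $|\ell_n-E\ell_n|\le CRL^{1/2}$ uniformly on this set with high probability, where $C$ does not depend on $C_1$. Conditionally on the data, the same bound holds for the difference between the resampled criterion and $\ell_n$. Since $Q(v)\ge\|v\|^2/B$, both criteria are negative on $\|v\|=R$ if $C_1$ is large. They are concave and vanish at 0, so their maximizers lie inside the ball.

For $u,v\in\mathcal V_k$ with $\|u\|\le R$ and $\|v\|=1$, the bias of $Q_n(u,v)$ for $Q(v)$ is $O(h)$. Its variance and its summands are $O\{1/(nh)\}$. Bernstein's inequality gives the bound for $\hat{\mathbf J}_k$. Also $\psi(\hat\epsilon_k)=\psi(Y)$ unless $|Y|\le r_n$, and $\mathbb P_n(|Y|\le r_n)\le Cr_n$ with high probability. The middle matrix in $\hat\sigma_k^2$ is therefore $\nu^2I+O(r_n)$ uniformly in $k$, which proves (b).

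The rest of (a) follows from the Gaussian and conditional Hoeffding tail bounds. Part (c) follows because the $\sigma_k$ are bounded below. □

The correction used in the next proof is adapted from He and Cheng (2026), who applied it to smoothed indicators of rectangles. Log-concavity of first derivatives is also used by Lopes and Masini (2026). We need a version for expected maxima with no lower bound on the variances.

**Lemma 2.** Let $\zeta=\zeta^0+g_1\zeta^1+g_2\zeta^2\in\mathbb R^N$, where $|\zeta^j|_\infty\le\delta$ and $E\zeta^0=0$. Here $g_1$ and $g_2$ are independent standard normal variables, independent of $(\zeta^0,\zeta^1,\zeta^2)$. Let $S_n$ be a sum of $n$ independent copies of $\zeta$, and let $G\sim N\{0,{\rm cov}(S_n)\}$. Then $\Delta(S_n,G)\le C\delta\log(2N)$ for an absolute constant $C$.

*Proof.* By scaling we may take $\delta$ to be a small absolute constant. For $u\in[0,1]$ and $z\in\mathbb R^N$ put
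$$F_u(z)=E\log\sum_k\exp(z_k+u^{1/2}G_k),\qquad \pi=\nabla F_u(z),\qquad H=\nabla^2F_u(z).$$
The $\pi_k$ are positive and sum to 1, and $0\preceq H\preceq{\rm diag}(\pi)$. Each $\log\pi_k$ is 2-Lipschitz for $|\cdot|_\infty$. Each $\pi_k$ is log-concave, being a Gaussian convolution of a log-concave function (Prékopa, 1973).

Put $l(x)={\rm diag}(\pi)^{-1}Hx$ and $|x|_\pi^2=\sum\pi_kx_k^2$. Then $\pi^{\rm T}l(x)=0$, $|l(x)|_\infty\le2|x|_\infty$ and $|l(x)|_\pi\le|x|_\pi$. The numbers $\pi_k(z+x)-\pi_k-\pi_kl_k(x)$ sum to 0. By log-concavity they are at most $\pi_k\{e^{l_k(x)}-1-l_k(x)\}$, so their absolute values sum to at most $e^{2|x|_\infty}|l(x)|_\pi^2$. Integration along a segment gives
$$|F_u(z+x)-F_u(z)-\pi^{\rm T}x-\tfrac12x^{\rm T}Hx|\le|x|_\infty e^{2|x|_\infty}|l(x)|_\pi^2. \tag{5}$$

Fix $\lambda=\pm1/4$. By contraction, the equation $z+\lambda\log\pi(z)=y$ has a unique solution $z$, which is continuously differentiable in $(u,y)$. Define $V_u(y)=F_u(z)$ and
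$$\Psi(z',y)=F_u(z')+\lambda\log\sum_k\exp\{(y_k-z'_k)/\lambda\}.$$
Then $\Psi(z+x,y)=F_u(z+x)+\lambda\log\sum\pi_ke^{-x_k/\lambda}$. Jensen's inequality gives
$$-\tfrac14\log\sum\pi_ke^{-4x_k}\le\pi^{\rm T}x\le F_u(z+x)-F_u(z)\le\log\sum\pi_ke^{x_k}\le\tfrac14\log\sum\pi_ke^{4x_k}.$$
Thus $V_u(y)$ is the minimum of $\Psi(\cdot,y)$ if $\lambda>0$, and its maximum if $\lambda<0$. The envelope theorem and the heat equation give $\partial_uV_u(y)=nE(\zeta^{\rm T}H\zeta)/2$. Taking $z'=y$, and using the monotonicity of $F_u$ for the other direction, gives $|V_u-F_u|\le|\lambda|\log N$.

To bound $V_u(y+x)$, take $z'=z+x-\lambda l$ with $l=l(x)$. Then
$$\Psi(z',y+x)=F_u(z+x-\lambda l)+\lambda\log\sum\pi_ke^{l_k}.$$
We have $l^{\rm T}Hx=|l|_\pi^2$, $l^{\rm T}Hl\le|l|_\pi^2$ and $\log\sum\pi_ke^{l_k}\le e^{2|x|_\infty}|l|_\pi^2/2$. Inequality (5) therefore yields
$$\begin{aligned}{\rm sgn}(\lambda)\{V_u(y+x)-V_u(y)-\pi^{\rm T}x-\tfrac12x^{\rm T}Hx\}&\le\big(-\tfrac14+\tfrac1{32}+\tfrac18e^{2|x|_\infty}+3|x|_\infty e^{3|x|_\infty}\big)|l|_\pi^2\\&\le\big(-\tfrac3{32}+4|x|_\infty e^{3|x|_\infty}\big)|l|_\pi^2.\end{aligned}$$
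Take $x=\zeta$. We have $|\zeta|_\infty\le\delta(1+|g_1|+|g_2|)$ and
$$|l(\zeta)|_\pi^2\le(1+g_1^2+g_2^2)\sum_j|l(\zeta^j)|_\pi^2,\qquad E|l(\zeta)|_\pi^2=\sum_jE|l(\zeta^j)|_\pi^2.$$
The upper bound thus has non-positive expectation when $\delta$ is small.

Let $\tilde S_u$ be the compound Poisson process with rate $n$ and jumps distributed as $\zeta$. By the form of its generator, we have shown that ${\rm sgn}(\lambda)EV_u(\mu+\tilde S_{1-u})$ is non-decreasing in $u$. Comparing $u=0$ with $u=1$ for both signs gives $\Delta(\tilde S_1,G)\le C\log N$.

Finally, $E(S_k\mid S_j)=S_j$ and $E(S_j\mid S_k)=(j/k)S_k$ for $j\le k$. By Jensen's inequality, $E\max(\mu+S_j)$ lies between $E\max(\mu+S_n)$ and $E\max\{\mu+(j/n)S_n\}$ for every $j$. Averaging over a Poisson index gives
$$\Delta(\tilde S_1,S_n)\le n^{-1/2}E|S_n|_\infty\le C\{\log(2N)\}^{1/2}.\qquad□$$

For $x\in\mathcal H$ put $\|x\|_{\mathcal V}=\sup\{\langle x,v\rangle:v\in\mathcal V,\|v\|\le1\}$, and let $w^2=E\|z\|_{\mathcal V}^2$. Then $\nu^2\le w^2\le CL$.

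**Lemma 3.** Let $Q_1$ and $Q_2$ be quadratic forms on $\mathcal H$ with $Q_j\ge c\|\cdot\|^2$ and $|Q_1-Q_2|\le\delta\|\cdot\|^2$, where $\delta\le1$. Let $v_j$ maximize $Z-Q_j/2$ over $\mathcal V$. Then the laws of $v_1$ and $v_2$ satisfy $d_{\rm TV}(v_1,v_2)\le C\delta w^2$.

*Proof.* By comparing both forms with $Q_1+\delta\|\cdot\|^2$, we may assume that $Q_2(v)-Q_1(v)=\langle v,Dv\rangle$ with $0\preceq D\preceq2\delta I$. We have
$$\langle z+Dv_1,v\rangle-\tfrac12Q_2(v)=\langle z,v\rangle-\tfrac12Q_1(v)-\tfrac12\langle v-v_1,D(v-v_1)\rangle+\tfrac12\langle v_1,Dv_1\rangle.$$
Hence $v_1(z)$ solves the second problem when $z$ is replaced by $z+Dv_1(z)$.

On the event $v_1\in\mathcal V_k$ we have $v_1=A_kz$ for a non-random positive semidefinite operator $A_k$. The eigenvalues of $DA_k$ are non-negative, so $\det(I+DA_k)\ge1$. For a Borel set $S\subset\mathcal V_k$, the change of variables $z\mapsto(I+DA_k)z$ gives
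$$P(v_2\in S)\ge E\Big[I(v_1\in S)\exp\Big\{-\frac{2\langle z,Dv_1\rangle+\|Dv_1\|^2}{2\nu^2}\Big\}\Big].$$
By additivity this holds for every Borel set $S\subset\mathcal V$.

Since $Q_1(v_1)=\langle z,v_1\rangle$, we have $\|v_1\|\le C\|z\|_{\mathcal V}$. Also $E\|Dz\|_{\mathcal V}^2\le4\delta^2w^2$, because $2\delta z$ is distributed as $Dz$ plus an independent centred Gaussian vector. The exponent therefore has mean absolute value at most $C\delta w^2$. The inequality $e^{-x}\ge1-|x|$ completes the proof. □

Replacing $Q$ by $Q/(1+\delta)$ multiplies $v^\circ$ by $1+\delta$. Thus, for small $|\delta|$,
$$d_{\rm TV}\{T^\circ,(1+\delta)T^\circ\}\le C|\delta|w^2. \tag{6}$$

**Lemma 4.** We have $1/T^\circ=O_p(1)$. If $s>0$, $sL\to0$ and $\mathcal N=\{v\in\mathcal V:\ell(v)\ge\ell(v^\circ)-s\}$, then
$$\sup_xP\Big(\inf_{\mathcal N}t\le x\le\sup_{\mathcal N}t\Big)\to0.$$

*Proof.* Put $\Pi v=v-E(f_0v)/Ef_0$ and $M=\max_k|Z(\Pi X_k)|/Q(\Pi X_k)^{1/2}$. Inverting $\mathbf J_k$ gives $\sigma_k=\nu\|\Pi X_k\|/Q(\Pi X_k)$. Hence
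$$|t(v)|=\frac{Q(\Pi v)}{\nu\|\Pi v\|},\qquad \ell(v)=\ell(v-\Pi v)+\ell(\Pi v),\qquad\max_{\Pi\mathcal V}\ell=M^2/2. \tag{7}$$
Both $|T^\circ|$ and the absolute slope of $v^\circ$ lie between $cM$ and $CM$. Considering $k=1$ shows that $1/M=O_p(1)$. The Gaussian Poincaré inequality gives ${\rm var}(M)\le C$. Since $\|z\|_{\mathcal V}\le C\{M+|Z(1)|\}$, it follows that $w\le C(1+EM)$ and $w/M=O_p(1)$.

Set $\delta=s^{1/2}/w$, so that $\delta w^2\to0$. Let $v_\pm$ maximize $\ell(v)\pm\delta\|\Pi v\|^2/2$ over $\mathcal V$, and put $u_\pm=\Pi v_\pm$. With $Q_\pm=Q\mp\delta\|\cdot\|^2$, maximization along lines gives
$$Q_\pm(u_\pm)=\max_{\Pi\mathcal V\setminus\{0\}}Z^2/Q_\pm,$$
so $Q(u_\pm)=M^2\{1+O(\delta)\}$.

Let $v\in\mathcal N$ and $u=\Pi v$. Then
$$M^2/2-s\le\ell(u)\le MQ(u)^{1/2}-Q(u)/2,$$
so $|Q(u)^{1/2}-M|\le(2s)^{1/2}$. Optimality of $v_\pm$, together with $\ell(v)\ge\ell(v_\pm)-s$, gives
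$$\|u_-\|^2-2s/\delta\le\|u\|^2\le\|u_+\|^2+2s/\delta.$$
Both $s^{1/2}/M$ and $s/(\delta M^2)$ are $O_p(\delta)$. Choose a non-random $\delta'$ with $\delta'/\delta\to\infty$ and $\delta'w^2\to0$. By (7), with high probability,
$$(1-\delta')|t(v_+)|\le|t(v)|\le(1+\delta')|t(v_-)|\qquad\text{for all }v\in\mathcal N.$$
By lemma 3 and (6), the laws of both bounds are within $o(1)$ of the law of $|T^\circ|$ in total variation. As the bounds are ordered with high probability, the probability that they enclose a given $x$ is $P(|T^\circ|\le x)-P(|T^\circ|<x)+o(1)=o(1)$.

It remains to show that $t$ has constant sign on $\mathcal N$ with high probability. For this we use a diameter bound of the kind obtained by Ota (2026). The function $F(z)=\max_{\mathcal V}\ell$ is homogeneous of degree 2. For an independent copy $z'$ of $z$ and every $v\in\mathcal N$,
$$F(z+\delta z')+F(z-\delta z')-2F(z)\ge\delta|\langle z',v-v^\circ\rangle|-s.$$
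The left-hand side has mean $2\delta^2EF(z)\le Cs$. Thus $E\sup_{\mathcal N}\|v-v^\circ\|\le Cs/\delta\to0$. If $t(v)t(v^\circ)\le0$, however, assumption 2 gives $\|v-v^\circ\|\ge cM$. Since $1/M=O_p(1)$, the proof is complete. □

**Lemma 5.** Let $\mathcal G\subset\mathcal V$ be finite and non-random, with $\max_{\mathcal V}\ell-\max_{\mathcal G}\ell=o_p(1/L)$. For $r\in\{1,2\}$, let $\ell^{(r)}$ on $\mathcal G^r$ be the sum of independent copies of $\ell$, one for each argument. Suppose that

(a) $A$ is a random function on $\mathcal G^r$ with $\Delta(A,\ell^{(r)})=o(1/L)$,

(b) $\tilde v=(\tilde v_j)_{j\le r}$ maximizes $A$ up to $o_p(1/L)$, and

(c) $\tilde T_j=t(\tilde v_j)\{1+o_p(1/L)\}+o_p(1/L)$.

Then, uniformly in $(x_j)$,
$$P(\tilde T_j\le x_j\text{ for all }j)-\prod_jP(T^\circ\le x_j)\to0.$$

*Proof.* Choose $s=o(1/L)$ such that the grid error and the errors in (a) and (b) are $o_p(s)$. For $S\subset\mathcal G^r$, the non-negative variable $\max(A+sI_S)-\max A$ is at least $s-o_p(s)$ when $\tilde v\in S$. By (a),
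$$\begin{aligned}P(\tilde v\in S)&\le s^{-1}E\{\max(\ell^{(r)}+sI_S)-\max\ell^{(r)}\}+o(1)\\&\le P\big(\max_S\ell^{(r)}\ge\max\ell^{(r)}-s\big)+o(1).\end{aligned}$$
Apply this to $S=\{t(v_j)\le x_j\text{ for all }j\}$ and to its complement. Lemma 4 with tolerance $2s$ gives the conclusion for the variables $t(\tilde v_j)$. In particular $1/t(\tilde v_j)=O_p(1)$, so both errors in (c) are relative errors of order $o_p(1/L)$. They are negligible by (6). □

We now prove theorem 1. Put $\eta=L^{3/2}n^{-1/2}$, so that $\eta L\to0$. Let $\mathcal G$ consist of the $a+bX_k$ of norm at most $R$ with $(a,b)\in n^{-2}\mathbb Z^2$. Then $\log|\mathcal G|\le CL$.

For $v,v'\in\mathcal G$, a summand of $\ell_n(v)-\ell_n(v')$ has the form $n^{-1/2}(v-v')\bar\psi$. Here $|\bar\psi|\le1$, and $\bar\psi=\psi(Y)$ unless $|Y|\le r_n$. Conditioning on $\mathbf X$ gives
$${\rm var}\{\ell_n(v)-\ell_n(v')\}=\{1+O(r_n)\}\nu^2\|v-v'\|^2.$$
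Apply lemma 2 to $\ell_n-E\ell_n$ with $\delta=2r_n$. Then compare the resulting Gaussian process with $(1\pm Cr_n)Z$ by the Sudakov–Fernique inequality. Since $E\max_{\mathcal G}|Z|\le CL$, expansion (4) gives $\Delta(\ell_n,\ell)\le C\eta$.

By lemma 1, rounding the coefficients of $\hat v_{\hat k}$ and $v^\circ$ towards 0 gives elements of $\mathcal G$ with high probability, at negligible cost. Lemma 1 also gives $\max_k|\hat\sigma_k/\sigma_k-1|=o_p(1/L)$, because $Lh\to0$ and $L^3=o(nh)$. Lemma 5 with $r=1$ proves the theorem. □

### A.2. Proof of theorem 2

By lemma 1 and assumption 5, $R_n^*=\mathbb V_n^*$ with high probability. We replace any $\hat v_k$ of norm above $R$ by 0, which changes nothing with high probability.

Put $f_h=\int\mathcal K(y)f(hy\mid\mathbf X)\,dy=f_0+O(h)$. Define $Q_h$, $\ell_h$, $t_h$ and $T_h^\circ$ with $f_h$ in place of $f_0$. Lemmas 4 and 5 apply to these objects, since they use only the upper and lower bounds on $f_0$. We have $t_h=t\{1+O(h)\}$ and $Lh\to0$, so lemma 3 and (6) give
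$$\sup_x|P(T_h^\circ\le x)-P(T^\circ\le x)|\to0. \tag{8}$$

Write $\hat\psi=\psi(\hat\epsilon_{\hat k})$, and define
$$Z^*(v)=n^{1/2}(\mathbb P_n^*-\mathbb P_n)(\hat\psi v),\qquad A=Z^*-Q_h/2,\qquad D(k,v)=\{Q_h(v)-Q_n(\hat v_k,v)\}/2.$$
Then $\mathbb V_n^*=b^*/\hat\sigma_{K^*}$, where $(K^*,a^*+b^*X_{K^*})$ maximizes $A+D$ over the pairs $(k,v)$ with $v\in\mathcal V_k$.

*Step 1: the selected slope is not small.* Let $b_k^*$ be the second coordinate of $\hat{\mathbf J}_k^{-1}\mathbf M_k^*$. Then
$$\mathbf M_k^{*\rm T}\hat{\mathbf J}_k^{-1}\mathbf M_k^*=\{Z^*(1)^2+b_k^{*2}\det\hat{\mathbf J}_k\}/(\hat{\mathbf J}_k)_{11}.$$
Here $Z^*(1)=O_p(1)$, and $(\hat{\mathbf J}_k)_{11}=Ef_0+o_p(1)$ uniformly in $k$. Hence $b^{*2}\ge cb_1^{*2}-o_p(1)$. The conditional Lindeberg theorem gives $b_1^*/\sigma_1\to N(0,1)$ in distribution, so $1/b^*=O_p(1)$.

Put $b_0=(\eta L)^{1/2}\to0$, and delete from $\mathcal G$ the points with $|b|<b_0$. With high probability, the rounded maximizers of $A+D$ and $\ell_h$ still lie in $\mathcal G$. All maxima in steps 2 and 3 are over this smaller grid.

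*Step 2: comparison of $A$ with $\ell_h$.* Put
$$\psi^-=|\psi(Y)|I(|Y|>r_n),\qquad\psi^+=\psi^-+I(|Y|\le r_n),$$
so that $\psi^-\le|\hat\psi|\le\psi^+$. With independent standard normal $g_i$, let $Z^\pm(v)=n^{-1/2}\sum g_i\psi_i^\pm v(\mathbf x_i)$.

Given the data, lemma 2 replaces $Z^*$ by $n^{-1/2}\sum g_i\{\hat\psi_iv(\mathbf x_i)-\mathbb P_n(\hat\psi v)\}$ at a cost of at most $C\eta$. Dropping the centring costs at most $E\max|\mathbb P_n(\hat\psi v)|\le CRr_n\le C\eta$ on average. The conditional Sudakov–Fernique inequality then gives, for every bounded function $\mu$ that may depend on the data,
$$E\max(Z^-+\mu)-C\eta\le E\max(Z^*+\mu)\le E\max(Z^++\mu)+C\eta. \tag{9}$$

Unconditionally, $Z^\pm$ are sums of the form in lemma 2, with increment variances $\{1+O(r_n)\}\nu^2\|v-v'\|^2$. As in Section A.1, it follows that $\Delta(A,\ell_h)\le C\eta$.

The same argument applies on $\mathcal G^2$ to two conditionally independent bootstrap samples, with one Gaussian multiplier for each. If $A^{(2)}$ denotes the sum of their criteria, then
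$$\Delta(A^{(2)},\ell_h^{(2)})\le C\eta. \tag{10}$$

*Step 3: the kernel error.* We claim that, for each sign,
$$E\max(A\pm2D)\le E\max\ell_h+C\eta. \tag{11}$$
For $v\in\mathcal G\cap\mathcal V_k$, every $u\in\mathcal V_k$ can be written as
$$u=\vartheta_1+\vartheta_2(v-Ev)/\|v-Ev\|,\qquad|\vartheta|=\|u\|.$$
For two such pairs $(v,\vartheta)$ and $(v',\vartheta')$ with $|\vartheta|,|\vartheta'|\le R$,
$$\|u-u'\|\le|\vartheta-\vartheta'|+2R\|v-v'\|/b_0.$$
Also $EQ_n(u,v)=Q_h(v)+O(\eta)$. By (9), it therefore suffices to bound the expected maximum of
$$Z^+(v)\mp(Q_n-EQ_n)(u,v)-Q_h(v)/2$$
over $v\in\mathcal G$ and a grid of values $|\vartheta|\le R$.

The centred part is a sum of the form in lemma 2 with $\delta=Cr_n$, since $R^2/(nh)\le Cr_n$. Its two components are uncorrelated. Assumptions 3 and 4 give
$$\begin{aligned}{\rm var}\{Q_n(u,v)-Q_n(u',v')\}&\le\frac{CR^2}{nh}\|v-v'\|^2+\frac{CR^4}{n^2h^3}\|u-u'\|^2\\&\le Cr_n\|v-v'\|^2+CR^4n^{-1}|\vartheta-\vartheta'|^2,\end{aligned}$$
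where we used $nh^3\ge c$ and $R^6/(nb_0^2)\le Cr_n$. Apply lemma 2, and compare the resulting Gaussian process with
$$(1+Cr_n)Z(v)+CR^2n^{-1/2}\vartheta^{\rm T}g,$$
where $g\sim N(0,I_2)$ is independent of $Z$. The total cost is $O(r_nL+R^3n^{-1/2})=O(\eta)$, which proves (11).

Now put
$$\Xi=\max(A+2D)+\max(A-2D)-2\max A\ge0.$$
Steps 2 and 3 give $E\Xi\le C\eta$. Let $v_0$ maximize $A$, and let $\tilde v$ be the rounded maximizer of $A+D$. Suppressing the index $k$, we have
$$\Xi\ge A(\tilde v)-A(v_0)+2\{D(\tilde v)-D(v_0)\}\ge A(v_0)-A(\tilde v)-o_p(1/L).$$
Thus $\tilde v$ maximizes $A$ up to $o_p(1/L)$.

*Step 4: conclusion.* We use the device of two bootstrap replicates (see Bücher and Kojadinovic, 2019). Condition (c) of lemma 5 holds for $\mathbb V_n^*$ by lemma 1. Apply lemma 5 with $r=1$ and, using (10), with $r=2$. The first two moments of $P^*(\mathbb V_n^*\le x)$ are then within $o(1)$ of $P(T_h^\circ\le x)$ and its square, uniformly in $x$.

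By (8), $P^*(\mathbb V_n^*\le x)-P(T^\circ\le x)\to0$ in mean square, uniformly in $x$. Applying this at finitely many quantiles of the atomless law of $T^\circ$, and using monotonicity, gives convergence of the supremum over $x$ in probability. Theorem 1 now gives the first assertion.

Let $F^\circ$ be the distribution function of $T^\circ$. Then $F^\circ(T_n)$ is asymptotically uniform, and the values of $F^\circ$ at the two critical values converge in probability to $\gamma/2$ and $1-\gamma/2$. This proves the second assertion. □

### A.3. Proof of theorem 3

We treat the sample, bootstrap and Gaussian problems together. Each maximizes a criterion
$$\mathcal Z(v)-Q(v)/2+\mathcal R_k(v)$$
over $k$ and $v\in\mathcal V_k$. The criterion is concave in $v$, $\mathcal Z$ is linear and $\mathcal R_k(0)=0$. Let $W_i$ be the bootstrap counts. The ingredients, and a constant $\Gamma$ for each problem, are as follows.

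| Problem | $\mathcal Z(v)$ | $\mathcal R_k(v)$ | $\Gamma$ |
|---|---|---|---|
| Sample | $n^{-1/2}\sum\psi(y_i)v(\mathbf x_i)$ | $\ell_n(v)-\mathcal Z(v)+Q(v)/2$ | $2\nu^2$ |
| Bootstrap | $n^{-1/2}\sum(W_i-1)\hat\psi_iv(\mathbf x_i)$ | $\{Q(v)-Q_n(\hat v_k,v)\}/2$ | $4\nu^2/e$ |
| Gaussian | $Z(v)$ | $0$ | $2\nu$ |

Extend $\mathcal Z$ in the natural way to functions of $(U,\xi)$. Put
$$S_{gj}=\mathcal Z\{\sqrt2\xi_jI(U=g)\}\quad(g=1,2),\qquad S_{3l}=\mathcal Z\{\xi_lI(U=3)\}.$$
Let $d(v,v')$ be the supremum of $|v-v'|$ on $\{U\ne3\}$. Call two predictors *matched* if they have the same $(j,j')$.

**Lemma 6.** In each of the three problems, and for either sign, the following statements hold.

(a) $\mathcal Z(1)=O_p(1)$, and $\max_{j\le N_1}(\pm S_{gj})=x_n+O_p(1/\kappa)$ for $g=1,2$.

(b) $S_{31}=o_p(mn^{-1/2})$, and $\max_l(\pm S_{3l})=\{\Gamma+o_p(1)\}mn^{-1/2}$.

(c) Fix $C_2$. Uniformly over matched $k,k'$ and over $v\in\mathcal V_k$, $v'\in\mathcal V_{k'}$ of norm at most $C_2\kappa$,
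$$\mathcal R_k(v)-\mathcal R_{k'}(v')=O_p\{\kappa^{-1}d(v,v')+\kappa^{-2}\}.$$

(d) Uniformly in $k$, every maximizer on $\mathcal V_k$ has coefficients $\mathbf J_k^{-1}\mathcal Z(\tilde{\mathbf X}_k)+O_p(1/\kappa)$.

*Proof.* We first show that (a)–(c) imply (d). The vectors $\mathbf J_k^{-1}\mathcal Z(\tilde{\mathbf X}_k)$ have norm at most $C\kappa$ with high probability. Moving a distance $s\le1$ from such a vector changes the criterion by at most $-cs^2+O_p(s/\kappa+\kappa^{-2})$. This is negative, with probability as close to 1 as desired, when $s$ is a large multiple of $1/\kappa$. Concavity gives (d). We now verify (a)–(c), allowing constants to depend on $C_2$.

*Gaussian problem.* For $g=1,2$ the $S_{gj}$ are independent $N\{0,\nu^2(1-m/n)\}$ variables, and the $S_{3l}$ are independent $N(0,\nu^2m/n)$ variables. Parts (a) and (b) are standard facts about normal maxima, and (c) is trivial.

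*Sample problem.* We use the following consequence of Feller (1943). If $S$ is a sum of independent centred variables bounded by $\delta$, and ${\rm var}(S)=1$, then $P(S>x)/\{1-\Phi(x)\}\to1$ uniformly for $x\ge0$ with $(1+x)^3\delta\to0$.

Given all $(U_i,y_i)$, the $S_{gj}$, $j\le N_1$, are independent and identically distributed weighted sums of signs. The weights are $O(n^{-1/2})$ and the variance is $\nu^2+O_p(n^{-1/2})$. Feller's result for $x=O(\kappa)$ gives (a).

With high probability group 3 has at most $2m$ observations. The probability that some sign pattern on them is missed by all $\xi_l$ is then at most $4^m\exp(-e^{2m}/4^m)\to0$. Hence, with high probability,
$$\max_l(\pm S_{3l})=n^{-1/2}\sum_{U_i=3}|\psi(y_i)|.$$
Since $E|\psi(Y_0)|=2\nu^2$ and ${\rm var}(S_{31})\le m/n$, part (b) follows.

With high probability no observation in group 3 has $|y_i|\le C\kappa n^{-1/2}$, because $m\kappa^{-4}\to0$. That group then contributes nothing to $\ell_n-\mathcal Z$, and its contribution to $Q$ is $O(\kappa^2m/n)=o(\kappa^{-2})$. Write $d=d(v,v')$. The remaining part of the increment in (c) has mean $O(d\kappa^{-3})$, variance $O(d^2\kappa^{-4})$ and summands $O(d\kappa^{-5})$. It does not depend on the indices $l$, so there are only $\exp(C\kappa^2)$ pairs of grid points. Bernstein's inequality gives (c).

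*Bootstrap problem.* First replace $\hat\psi_i$ by $\psi(y_i)$. The counts are independent of the data, $\max W_i\le\log n$ with high probability, and
$$n^{-1}\sum(W_i-1)^2=1+O_p(n^{-1/2}),\qquad n^{-1}\sum|W_i-1|=2n^{-1}\sum I(W_i=0)=2/e+o_p(1).$$
Conditioning also on the counts, the preceding arguments give (a) and (b) with $\Gamma=4\nu^2/e$.

By (d) for the sample, $\max_k\|\hat v_k\|\le C\kappa$ with high probability. Thus $\hat\psi_i\ne\psi(y_i)$ for only a fraction $O_p(\kappa^{-4})$ of the observations, and with high probability for none in group 3. By the conditional Bernstein inequality, the replacement changes $\mathcal Z(1)$ and the $S_{gj}$, $g=1,2$, by $O_p(1/\kappa)$ uniformly. This proves (a) and (b).

For (c), group 3 contributes $O_p\{\kappa^2m/(nh)\}=o_p(\kappa^{-2})$. For the other groups, replace $\hat v_k$ and $\hat v_{k'}$ by non-random $u$ and $u'$ of norm at most $C\kappa$, and put $d'=d(u,u')$. The increment has mean $O(\kappa hd+\kappa^2n^{-1/2}d')$. With $\Theta=\kappa d+\kappa^2d'/(n^{1/2}h)$, its variance is $O\{\Theta^2/(nh)\}$ and its summands are $O\{\Theta/(nh)\}$. By Bernstein's inequality and assumption 4, the increment is uniformly
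$$O_p\{\kappa hd+\kappa^2n^{-1/2}d'+\kappa\Theta(nh)^{-1/2}\}=O_p(d/\kappa+d'/\kappa^2),$$
apart from the negligible grid error. For matched predictors, (3) and parts (a), (b) and (d) for the sample give $d(\hat v_k,\hat v_{k'})=O_p(\omega/\kappa)=o_p(1)$ uniformly. This proves (c). □

We now prove the theorem. By lemma 6, the maximum of the criterion on $\mathcal V_k$ is, uniformly in $k$,
$$\frac{\mathcal Z(1)^2}{2Ef_0}+\frac{\mathcal Z(X_k)^2}{2q(\varphi)}+O_p(1),$$
where $\varphi$ is the angle of $X_k$. The selected predictor $k=(\varphi,j,j',l)$ therefore satisfies
$$|\mathcal Z(X_k)|/q(\varphi)^{1/2}\ge x_n\Lambda(\varphi_0)-O_p(1/\kappa)\ge x_n\Lambda(\varphi)-O_p(1/\kappa).$$
Let $\varsigma$ be the sign of $\mathcal Z(X_k)$. Since $mn^{-1/2}=o(1/\kappa)$, parts (a) and (b) of lemma 6 force
$$\varsigma S_{1j}=x_n+O_p(1/\kappa),\qquad\varsigma S_{2j'}=x_n+O_p(1/\kappa). \tag{12}$$

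By part (d), the selected slope $b$ has sign $\varsigma$ and size of order $\kappa$. Lemma 1, applied to the distinct predictors, gives $\max_k|\hat\sigma_k/\sigma_k-1|=O_p(\kappa^{-2})$. It also shows that $R_n^*=\mathbb V_n^*$ with high probability. Thus each of $|T_n|$, $|R_n^*|$ and $|T^\circ|$ equals
$$x_n(\cos\varphi+\sin\varphi)/\nu+O_p(1/\kappa), \tag{13}$$
where $\varphi$ is the angle selected in the corresponding problem.

To identify that angle, keep the selected $(j,j')$. By (2), (3), (12) and lemma 6(b), uniformly in $l$,
$$\varsigma\left\{\frac{\mathcal Z(X_{\varphi_1,j,j',l})}{q(\varphi_1)^{1/2}}-\frac{\mathcal Z(X_{\varphi_0,j,j',1})}{q(\varphi_0)^{1/2}}\right\}=\frac{\varsigma S_{3l}-\beta mn^{-1/2}}{q(\varphi_0)^{1/2}}+o_p(mn^{-1/2}). \tag{14}$$
Here the errors in (12) contribute only $O_p(\omega\kappa^{-3})=o_p(mn^{-1/2})$.

Exchange the selected predictor for a matched predictor in the other family, keeping the intercept and $bq(\varphi)^{1/2}$ fixed. This leaves $Q$ unchanged and moves the fitted function by $O(\omega/\kappa)$ in the distance $d$. By lemma 6(c), the remainder changes by $O_p(\omega\kappa^{-2})$.

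Suppose that $\Gamma>\beta$ and family 0 was selected, and choose $l$ to maximize $\varsigma S_{3l}$. By (14), the exchange increases the linear term by an amount of order $\kappa mn^{-1/2}=\omega^2\kappa^{-2}$. This exceeds the change in the remainder and contradicts optimality. If $\Gamma<\beta$ and family 1 was selected, the reverse exchange gives the same contradiction. Hence, with high probability, family 1 is selected when $\Gamma>\beta$ and family 0 is selected when $\Gamma<\beta$.

Since $\varphi_0\to\arctan(1/2)<\pi/4$, relation (3) shows that the leading term in (13) is larger for family 1 than for family 0 by an amount of order $\omega/\kappa$. This dominates the error in (13). Let $s_n$ be the midpoint of the two leading terms.

For part (a), take $\beta=7\nu^2/4$, which lies strictly between $4\nu^2/e$ and $2\nu^2$. Then $P(|T_n|>s_n)\to1$, whereas $P^*(|R_n^*|\ge s_n)\to0$ in probability. With high probability both critical values lie in $[-s_n,s_n]$, and the test rejects.

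For part (b), take $\beta=3\nu^2$, which lies strictly between $2\nu^2$ and $2\nu$ because $\nu\le1/2$. Then $P(|T_n|\le s_n)\to1$ and $P(|T^\circ|\le s_n)\to0$. □

## References

Belloni, A., Fang, E. X. and Shen, S. (2024) Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. *Preprint arXiv:2408.13348*.

Bücher, A. and Kojadinovic, I. (2019) A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.*, **32**, 1145–1165.

Chatterjee, S. (2005) An error bound in the Sudakov–Fernique inequality. *Preprint arXiv:math/0510424*.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, **41**, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026) Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *Preprint arXiv:2611.21474*.

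Feller, W. (1943) Generalization of a probability limit theorem of Cramér. *Trans. Am. Math. Soc.*, **54**, 361–372.

Hall, P. and Sheather, S. J. (1988) On the distribution of a Studentized quantile. *J. R. Statist. Soc.* B, **50**, 381–391.

He, H. and Cheng, G. (2026) The optimal rate in the high-dimensional central limit theorem for rectangles. *Preprint arXiv:2612.19649*.

Hill, J. B. (2026) A high dimensional wild bootstrap max-test for detecting the presence of significant predictors. *Preprint arXiv:2604.27813*.

Imaizumi, M. and Otsu, T. (2021) Distributional approximation of M-estimators via Gaussian process maximizers. *Preprint arXiv:2012.15678* (title of the revised version).

Lopes, M. E. and Masini, R. (2026) High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. *Preprint arXiv:2611.17923*.

McKeague, I. W. and Qian, M. (2015) An adaptive resampling test for detecting the presence of significant predictors. *J. Am. Statist. Ass.*, **110**, 1422–1433.

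Ota, H. (2026) Sharp bounds for near-maximizers of Gaussian processes. *Preprint arXiv:2611.16233*.

Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

Tang, Y., Wang, Y., Wang, H. J. and Pan, Q. (2022) Conditional marginal test for high dimensional quantile regression. *Statist. Sin.*, **32**, 869–892.

Wang, H. J., McKeague, I. W. and Qian, M. (2018) Testing for marginal linear effects in quantile regression. *J. R. Statist. Soc.* B, **80**, 433–452.
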